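# A semifeasible trust-region model algorithm with stationary limit points under Hölderian restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semifeasible trust-region algorithm of Martínez drives a projected gradient to zero along a subsequence, provided that the iterates approach feasibility and admit restoration steps of length $O(h)$, where $h$ is the infeasibility. The limit need not be a KKT point. We modify the approximate feasible region and the merit function, and consider problems with Lipschitz derivatives on a compact convex set $\Omega$. If restoration never fails and raises the objective by $o(h^{1/2})$, then every limit point of the restored iterates solves its own linearized problem, and is a KKT point when $\Omega$ is a polytope. No constraint qualification is assumed at the limit, and arbitrary bounded multiplier estimates are allowed. Near the feasible set, the hypothesis follows from any Hölderian error bound with exponent greater than $1/2$. For smoother constraints and Taylor models of degree $q-1$, the exponent becomes $1/q$ and the limit points are Bouligand stationary. This exponent is sharp. Under an error bound with a larger exponent, an approximate stationary point is found from a feasible start with polynomially many evaluations, independently of the dimension. At $1/q$, every algorithm needs in the worst case a number of evaluations exponential in the dimension, even under Abadie's constraint qualification.

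**Key words:** Nonlinear programming, inexact restoration, trust regions, error bounds, KKT points, global convergence.

## 1 Introduction

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)\le 0,\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are smooth and $\Omega$ is compact and convex. The feasible set is denoted by $F$, and $h(x)=\|C^+(x)\|$ measures infeasibility.

An iteration of a semifeasible, or inexact-restoration, method has two phases. The first replaces $x^k$ by a more feasible point $y^k$. The second reduces $f$ on an approximation of the constraints at $y^k$. Martínez [13] introduced a trust-region method of this type for (1). It stops with a failure message if a nearly feasible iterate admits no inexact Newton step of length at most $\beta h(x^k)$. His main result, Theorem 9.6 of [13], concerns infinite sequences such that $h(x^k)\to0$ and no infeasible iterate is stationary for $h$. It states that a projected gradient on the linearized constraints tends to zero along a subsequence. This property was later called the AGP condition [16].

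The theory was developed further in [7], [8], [10], [15]. In these works the cost of restoration, measured by the step or by the increase of $f$, is $O(h)$. The strongest optimality property that we know for this family is due to Andreani, Ramos and Secchin [4], who obtain the complementary approximate KKT (CAKKT) condition of [3].

Both AGP and CAKKT need an additional constraint qualification to imply the KKT conditions [2], even when restoration is trivial. Consider

$$\text{Minimize } -x\quad\text{subject to}\quad -x^2\le0,\quad x\in[-1,1].$$

Every point is feasible, and the only KKT point is $x=1$. At $x^k<0$ the linearized constraint reads $x\le x^k/2$. So, started slightly to the left of the origin, the algorithm of [13] converges to the origin. The multipliers $1/(2|x^k|)$ show that this limit satisfies CAKKT as well.

We make two changes to the method. First, the approximate constraints are relaxed by $\delta^2$, where $\delta$ is the trust-region radius. Second, the penalty parameter is replaced by a sequence of weights, one for each level of infeasibility, which record the observed cost of restoration. For the new algorithm we prove the following results.

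1. If restoration never fails and raises $f$ by $o(h^{1/2})$, every limit point of $\{y^k\}$ solves its own linearized problem. It is a KKT point if $\Omega$ is a polytope. Under the classical bound $O(h)$, and with the default initial weights, it is a KKT point for every $\Omega$ (Theorem 8.2). The algorithm does not need to know the cost of restoration.
2. Near $F$, a Newton step meets this requirement whenever $\operatorname{dist}(x,F)=o(h(x)^{1/2})$. With Taylor models of degree $q-1$, the exponent $1/2$ is replaced by $1/q$, and the conclusion is Bouligand stationarity (Theorem 8.2 and Corollary 8.3).
3. Among problems with a feasible starting point and an error bound $\operatorname{dist}(x,F)\le Kh(x)^\nu$, approximate stationarity has dimension-free polynomial evaluation complexity if $\nu>1/q$. For $\nu=1/q$ and a suitable $K$, the complexity is exponential in $n$ (Theorems 9.1 and 9.2).

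The merit function may contain arbitrary bounded estimates of the Lagrange multipliers. This was possible for equality constraints in [14], but not for inequalities in [13].

Related results are known for other methods. Exact penalty methods, which also relax the linearized constraints, reach KKT points when they attain feasibility with a bounded penalty parameter [11]. Augmented Lagrangian methods do so under the Lipschitzian error bound $\nu=1$ and the related Polyak–Łojasiewicz condition [1], [12]. Yang and Meng [19] showed that exactness of a penalty with exponent greater than $1/2$ yields multipliers at a local minimizer, so this exponent has a precedent in the theory of optimality conditions. Olikier and Waldspurger [18] obtain Bouligand stationary limit points by backtracking with exact projections on $F$. Our argument also exploits the rejected trial steps, but it never projects on $F$. We know of no earlier algorithmic KKT theorem for $1/2<\nu<1$, and of no earlier proof that the threshold is sharp.

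Centering the trust region at the restored point is an idea of [15]. The use of high-order models, with evaluations as the measure of cost, follows [9]. The lower bound uses the classical device of hiding a small region from the oracle [17].

Section 2 contains the assumptions. The two phases are described in Sections 3 and 4, and the model algorithm in Section 5. Sections 6, 7 and 8 deal with well-definedness, feasibility and stationarity. Sharpness is proved in Section 9, and Section 10 contains the conclusions.

**Notation**

The norm is Euclidean, $v^+$ is the componentwise positive part of $v$, and $C^+(x)=C(x)^+$. The Bouligand tangent cone to a set $S$ at $x$ is $T_S(x)$.

## 2 General assumptions on the problem

We fix an integer $q\ge2$ and make the following assumptions. For $q=2$ they are those of [13].

(i) $\Omega$ is nonempty, compact and convex.

(ii) $f$ is continuously differentiable on an open set containing $\Omega$, and $\nabla f$ is Lipschitz on $\Omega$.

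(iii) $C$ is $q-1$ times continuously differentiable on that open set, and its derivative of order $q-1$ is Lipschitz on $\Omega$.

Let $\tilde C(x,\cdot)$ be the Taylor polynomial of degree $q-1$ of $C$ at $x$, and put $\tilde h(x,u)=\|\tilde C(x,u)^+\|$. The map $v\mapsto\|v^+\|$ is nonexpansive. Hence there are $G,L\ge1$ such that, for all $x,u\in\Omega$,

$$\|\nabla f(x)\|\le G,\qquad |f(u)-f(x)-\langle\nabla f(x),u-x\rangle|\le L\|u-x\|^2, \tag{2}$$

$$|h(u)-\tilde h(x,u)|\le L\|u-x\|^q. \tag{3}$$

A point $x^*\in F$ is *Bouligand stationary* if $\langle\nabla f(x^*),d\rangle\ge0$ for all $d\in T_F(x^*)$. It is a *KKT point* if there is $\mu\ge0$ such that $\langle\mu,C(x^*)\rangle=0$ and

$$\langle\nabla f(x^*)+C'(x^*)^T\mu,\,u-x^*\rangle\ge0\quad\text{for all }u\in\Omega.$$

The following condition is not a standing assumption. It will be used to guarantee that restoration is cheap.

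**Condition E at $\bar x\in F$.** *The quotient $\operatorname{dist}(x,F)^q/h(x)$ tends to zero as $x\to\bar x$ with $x\in\Omega\setminus F$.*

Condition E holds vacuously if $\bar x$ is not a limit of infeasible points of $\Omega$. It follows from any local error bound $\operatorname{dist}(x,F)\le Kh(x)^\nu$ with $\nu>1/q$.

**Example 2.1.** Let $\Omega=[0,1]^2$ and $C(x)=(x_2-x_1^2,\ x_1x_2)$, so that $\operatorname{dist}(x,F)=x_2$. If $x_2\ge2x_1^2$, then $h(x)\ge x_2/2$. Otherwise $h(x)\ge x_2^{3/2}/\sqrt2$. Thus an error bound holds with $\nu=2/3$, and Condition E holds with $q=2$.

At $x=(t,t^2)$ we have $h(x)=t^3$, so there is no Lipschitzian error bound at the origin. For $f=-x_2$, the origin minimizes $f$ on $F$ but is not a local minimizer of $f+\rho h$ for any $\rho$. Moreover, reducing the linearized infeasibility at $(t,t^2)$ by a fixed factor requires a step of length at least a multiple of $t^2$. So the algorithm of [13] stops with failure at these points when $t$ is small.

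## 3 Restoration phase

Fix $r\in(0,1)$. Given $x\in\Omega$, the restoration phase must return $y\in\Omega$ such that

$$h(y)\le r\,h(x),\qquad\text{with } y=x \text{ if } h(x)=0. \tag{4}$$

Any procedure may be used. If it finds no such point, we say that restoration *fails*. The following choice is based on a Newton step.

**Algorithm 3.1.**

**Step 1.** If $h(x)=0$, return $y=x$.

**Step 2.** Compute a point $w$ nearest to $x$ in the set $\{w\in\Omega\mid\tilde h(x,w)\le rh(x)/2\}$. If this set is nonempty and $h(w)\le rh(x)$, return $y=w$.

**Step 3.** Otherwise, seek a point satisfying (4) by any other method, for instance by a descent method for $h^2$ on $\Omega$.

**Lemma 3.2.** *Suppose that $F\neq\emptyset$, $x\in\Omega\setminus F$ and $L\operatorname{dist}(x,F)^q\le rh(x)/2$. Then Algorithm 3.1 returns at Step 2, and $\|y-x\|\le\operatorname{dist}(x,F)$.*

*Proof.* Let $\bar x$ be a feasible point nearest to $x$. By (3), $\tilde h(x,\bar x)\le rh(x)/2$. So the compact set of Step 2 contains $\bar x$, and $\|w-x\|\le\operatorname{dist}(x,F)$. Using (3) again,

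$$h(w)\le rh(x)/2+L\operatorname{dist}(x,F)^q\le rh(x).\qquad\square$$

## 4 Minimization phase

For $y\in\Omega$ and $\delta>0$, we define the approximate feasible region

$$\pi(y,\delta)=\{u\in\Omega\mid \|u-y\|\le\delta,\ \ \tilde h(y,u)\le h(y)+\delta^q\} \tag{5}$$

and the optimality indicator

$$\chi(y,\delta)=\max\{\langle\nabla f(y),y-u\rangle\mid u\in\pi(y,\delta)\}.$$

The set $\pi(y,\delta)$ is compact, contains $y$ and grows with $\delta$. Therefore $\chi(y,\cdot)$ is nonnegative and nondecreasing.

**Algorithm 4.1.**

**Step 1.** Find $u\in\pi(y,\delta)$ such that $\Delta\equiv\langle\nabla f(y),y-u\rangle\ge\chi(y,\delta)/2$.

**Step 2.** Choose a trial point $z\in\pi(y,\delta)$ with $f(z)\le f(u)$.

For $q=2$, this subproblem and the one at Step 2 of Algorithm 3.1 are convex. For $q>2$ they may be nonconvex, but solving them requires no further evaluations of $f$ or $C$.

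**Lemma 4.2.** *(a) The output of Algorithm 4.1 satisfies*

$$f(z)\le f(y)-\Delta+L\delta^2,\qquad h(z)\le h(y)+2L\delta^q.$$

*(b) If $\varrho>0$, $u\in\Omega$, $\|u-y\|\le\varrho$ and $h(u)\le\varrho^q$, then $u\in\pi(y,2L\varrho)$.*

*Proof.* Part (a) follows from (2), (3), (5) and $L\ge1$. In part (b), inequality (3) gives $\tilde h(y,u)\le(1+L)\varrho^q\le(2L\varrho)^q$. $\square$

Part (b) is the reason for the term $\delta^q$ in (5). The approximate region contains all feasible points in a ball of radius proportional to $\delta$. This property fails without the relaxation, as the example in the Introduction shows.

## 5 Description of the model algorithm

The data are a point $x^0\in\Omega$, a number $\tau>0$ with $\tau\ge h(x^0)$, a radius $\delta_{min}\in(0,1]$, and a summable sequence of positive numbers $\eta_k$. We also choose $M\ge0$ and $\lambda^0\in\mathbb R^m$ with $\|\lambda^0\|\le M$.

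Put $s=\sqrt r$ and define the *levels* $t_j=\tau s^j$, $j\ge0$. Each level carries a weight $c_j$. The initial weights must satisfy

$$c_j^{ini}\ge t_j,\qquad c_j^{ini}=o(t_j^{1/q})\quad\text{as } j\to\infty.$$

The default choice is $c_j^{ini}=t_j$. Let $c^k_j$ denote the weights after Step 2 of iteration $k$. The penalty term and the merit function of that iteration are

$$P_k(t)=\sum_{j:\ t_{j+1}<t}c_j^k,\qquad \Phi_k(x,\lambda)=f(x)+\langle\lambda,C^+(x)\rangle+P_k(h(x)). \tag{6}$$

Only finitely many weights differ from their initial values at any iteration. Hence $P_k$ is finite and nondecreasing, $P_k(0)=0$, and $P_k(t)\to0$ as $t\downarrow0$.

**Algorithm 5.1.** Iteration $k$ consists of the following steps.

**Step 1.** *Restoration phase.* Compute $y^k$ from $x^k$ according to (4). If restoration fails, stop.

**Step 2.** *Update of the weights.* If $h(x^k)=0$, set $\kappa_k=0$. Otherwise, find $j$ such that $t_{j+1}<h(x^k)\le t_j$, and set

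$$c_j\leftarrow\max\{c_j,\ 2[f(y^k)-f(x^k)+2Mh(x^k)]\},\qquad\kappa_k=c_j/2.$$

**Step 3.** *Initial radius.* Set $i\leftarrow0$ and choose $\delta_{k,0}\in[\delta_{min},1]$.

**Step 4.** *Minimization phase.* Run Algorithm 4.1 with $(y^k,\delta_{k,i})$, obtaining $\Delta_{k,i}$ and $z^{k,i}$. Choose any $\lambda^{k,i}$ with $\|\lambda^{k,i}\|\le M$.

**Step 5.** *Acceptance test.* Define

$$\mathbf{Pred}_{k,i}=\kappa_k+\Delta_{k,i},\qquad \mathbf{Ared}_{k,i}=\Phi_k(x^k,\lambda^k)-\Phi_k(z^{k,i},\lambda^{k,i}).$$

If

$$h(z^{k,i})\le\tau\quad\text{and}\quad\mathbf{Ared}_{k,i}\ge0.1\,\mathbf{Pred}_{k,i}-\eta_k, \tag{7}$$

set $x^{k+1}=z^{k,i}$, $\lambda^{k+1}=\lambda^{k,i}$, $\delta_k=\delta_{k,i}$ and $\mathbf{Pred}_k=\mathbf{Pred}_{k,i}$, and finish the iteration. Otherwise, choose $\delta_{k,i+1}\in[0.1\delta_{k,i},\,0.9\delta_{k,i}]$, increase $i$ by one and go to Step 4.

**Remarks.**

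(i) All iterates satisfy $h(x^k)\le\tau$, so the index $j$ at Step 2 exists. Whether or not $x^k$ is feasible, that step ensures that

$$f(y^k)-f(x^k)+2Mh(x^k)\le\kappa_k,\qquad P_k(h(x^k))-P_k(s\,h(x^k))=2\kappa_k,\qquad h(x^k)\le2\kappa_k. \tag{8}$$

(ii) The weight $c_j$ estimates the price of descending one level, and $P_k(t)$ estimates the price of a complete restoration from infeasibility $t$.

(iii) The estimates $\lambda^k$ may have any signs. If equality constraints are written as pairs of inequalities, their usual Lagrangian is a special case of the first two terms of $\Phi_k$.

## 6 The model algorithm is well defined

We first compare the actual and predicted reductions. Define

$$B=\frac{2L}{1-s},\qquad\bar\delta=\min\{\delta_{min},(\tau/B)^{1/q}\},\qquad\sigma_k(\delta)=L(1+2M)\delta^2+P_k(B\delta^q).$$

**Lemma 6.1.** *Every trial step satisfies*

$$\mathbf{Ared}_{k,i}\ge\mathbf{Pred}_{k,i}-\sigma_k(\delta_{k,i}). \tag{9}$$

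*If $\delta_{k,i}\le\bar\delta$ and the step is rejected, then*

$$0.9\,\mathbf{Pred}_{k,i}+\eta_k<\sigma_k(\delta_{k,i}). \tag{10}$$

*Consequently, (7) holds after finitely many reductions of the radius.*

*Proof.* We omit the indices of $x,y,z,\delta,\Delta,\kappa$. By (4) and Lemma 4.2(a),

$$h(z)\le s^2h(x)+2L\delta^q=s\,[s\,h(x)]+(1-s)B\delta^q\le\max\{s\,h(x),\,B\delta^q\}. \tag{11}$$

By the monotonicity of $P_k$ and (8),

$$P_k(h(x))-P_k(h(z))\ge2\kappa-P_k(B\delta^q).$$

Since $\delta\le1$, the multiplier terms contribute to $\mathbf{Ared}_{k,i}$ at least

$$-Mh(x)-Mh(z)\ge-2Mh(x)-2LM\delta^2.$$

Finally, $f(x)-f(z)\ge f(x)-f(y)+\Delta-L\delta^2$. Adding the three estimates and using the first inequality of (8), we obtain (9).

If $\delta\le\bar\delta$, then (11) gives $h(z)\le\tau$. A rejection is then caused by the second condition of (7), and (9) yields (10). As $\sigma_k(\delta)\to0$ for $\delta\downarrow0$ and $\eta_k>0$, inequality (10) is impossible for small radii. $\square$

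## 7 The infeasibility $h(x^k)$ tends to 0

The convergence theory rests on a single hypothesis about the restoration phase.

**Assumption R.** *Restoration never fails, and there is a nondecreasing function $\omega:[0,\tau]\to[0,\infty)$, with $\omega(t)=o(t^{1/q})$ as $t\downarrow0$, such that*

$$f(y^k)-f(x^k)\le\omega(h(x^k))\quad\text{for all }k.$$

The algorithm does not use $\omega$. The classical requirement $\|y^k-x^k\|\le\beta h(x^k)$ gives $\omega(t)=G\beta t$.

Under Assumption R, Step 2 implies that

$$c_j^k\le\bar c_j\equiv\max\{c_j^{ini},\ 2\omega(t_j)+4Mt_j\}\quad\text{for all }j,k.$$

Let $\bar P$ and $\bar\sigma$ be defined as $P_k$ and $\sigma_k$, with the weights $\bar c_j$. Then $P_k\le\bar P$ and $\sigma_k\le\bar\sigma$.

**Lemma 7.1.** *Under Assumption R, $\bar S\equiv\sum_j\bar c_j<\infty$ and $\bar\sigma(\delta)=o(\delta)$ as $\delta\downarrow0$.*

*Proof.* We have $\bar c_j=o(t_j^{1/q})$, and the numbers $t_j^{1/q}$ decrease geometrically. So $\bar S<\infty$.

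Fix $\varepsilon>0$. For small $t$, every index with $t_{j+1}<t$ satisfies $\bar c_j\le\varepsilon t_j^{1/q}$ and $t_j<t/s$. Therefore

$$\bar P(t)\le\frac{\varepsilon\,(t/s)^{1/q}}{1-s^{1/q}}.$$

Thus $\bar P(t)=o(t^{1/q})$, and $\bar P(B\delta^q)=o(\delta)$. $\square$

**Theorem 7.2.** *Under Assumption R,*

$$0.1\sum_{k=0}^\infty\mathbf{Pred}_k\le\max_\Omega f-\min_\Omega f+2M\tau+\bar S+\sum_{k=0}^\infty\eta_k. \tag{12}$$

*In particular, $\mathbf{Pred}_k\to0$ and $\sum_kh(x^k)<\infty$.*

*Proof.* Put $S_k=\sum_jc_j^k$ and $W_k=\Phi_k(x^k,\lambda^k)-S_k$. The weights never decrease, so $\Phi_{k+1}\le\Phi_k+S_{k+1}-S_k$ pointwise. By (7),

$$W_{k+1}\le W_k-0.1\,\mathbf{Pred}_k+\eta_k.$$

Moreover, $W_0\le\max_\Omega f+M\tau$ and $W_k\ge\min_\Omega f-M\tau-\bar S$. Summation gives (12). The last assertion follows from $h(x^k)\le2\kappa_k\le2\,\mathbf{Pred}_k$. $\square$

## 8 Every limit point is stationary

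The next lemma bounds the optimality indicator at all small radii simultaneously. This will allow us to let $k\to\infty$ first and $\delta\to0$ afterwards.

**Lemma 8.1.** *For every completed iteration $k$ and every $\delta\in(0,\bar\delta/10]$,*

$$\chi(y^k,\delta)\le2\,\mathbf{Pred}_k+3\sigma_k(10\delta). \tag{13}$$

*Proof.* If $\delta\le\delta_k$, then $\chi(y^k,\delta)\le\chi(y^k,\delta_k)\le2\,\mathbf{Pred}_k$.

Suppose that $\delta_k<\delta$. Since $\delta_{k,0}\ge\delta$, there is a last index $i$ with $\delta_{k,i}\ge\delta$. This radius was rejected, and $\delta_{k,i}\le10\delta_{k,i+1}<10\delta\le\bar\delta$. By (10),

$$\chi(y^k,\delta)\le\chi(y^k,\delta_{k,i})\le2\,\mathbf{Pred}_{k,i}\le\frac{2}{0.9}\,\sigma_k(\delta_{k,i})\le3\sigma_k(10\delta).\qquad\square$$

We can now prove the main convergence result.

**Theorem 8.2.** *Suppose that Assumption R holds, and let $x^*$ be any limit point of $\{y^k\}$. Then $x^*$ is feasible and has the following properties.*

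*(a) It is Bouligand stationary.*

*(b) If $q=2$, it solves the linearized problem*

$$\text{Minimize }\langle\nabla f(x^*),u\rangle\quad\text{subject to}\quad C(x^*)+C'(x^*)(u-x^*)\le0,\quad u\in\Omega. \tag{14}$$

*(c) If $q=2$ and $\Omega$ is a polytope, it is a KKT point. The same holds for every $\Omega$ if $q=2$, $\omega(t)=O(t)$ and $c_j^{ini}=O(t_j)$.*

*If $\|y^k-x^k\|\to0$, these conclusions hold for every limit point of $\{x^k\}$.*

*Proof.* Feasibility follows from (4) and Theorem 7.2. For $u\in\Omega$, put

$$\varrho(u)=\|u-x^*\|+h(u)^{1/q}.$$

Fix $u$ with $0<\varrho(u)\le\bar\delta/(40L)$, and take a subsequence along which $y^k\to x^*$. Eventually $\|u-y^k\|\le2\varrho(u)$, so Lemma 4.2(b) gives $u\in\pi(y^k,4L\varrho(u))$. By (13),

$$\langle\nabla f(y^k),y^k-u\rangle\le2\,\mathbf{Pred}_k+3\bar\sigma(40L\varrho(u)).$$

Taking limits and using Theorem 7.2, we obtain

$$\langle\nabla f(x^*),x^*-u\rangle\le3\bar\sigma(40L\varrho(u)). \tag{15}$$

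By Lemma 7.1, the right-hand side is $o(\varrho(u))$ as $u\to x^*$ in $\Omega$.

For $u\in F$ we have $\varrho(u)=\|u-x^*\|$. So (15) proves (a).

Let $q=2$, let $u\ne x^*$ be feasible for (14), and put $u_t=x^*+t(u-x^*)$ for $t\in(0,1]$. Then $\tilde h(x^*,u_t)=0$, and (3) gives

$$\varrho(u_t)\le(1+\sqrt L)\,t\,\|u-x^*\|.$$

Apply (15) to $u_t$, divide by $t$ and let $t\downarrow0$. We get $\langle\nabla f(x^*),u-x^*\rangle\ge0$, which proves (b).

If $\Omega$ is a polytope, (14) is a linear program, and its optimality conditions at $x^*$ are the KKT conditions of (1).

In the other case of (c), we have $\bar P(t)=O(t)$ and $\bar\sigma(\delta)=O(\delta^2)$. By (3) and (15), there is $K>0$ such that, for $u\in\Omega$ near $x^*$,

$$\psi(u)\equiv\langle\nabla f(x^*),u-x^*\rangle+K\tilde h(x^*,u)\ge-K\|u-x^*\|^2.$$

The function $\psi$ is convex and vanishes at $x^*$. For any $u\in\Omega$ and small $t>0$, it follows that $\psi(u)\ge\psi(u_t)/t\ge-Kt\|u-x^*\|^2$. So $x^*$ minimizes $\psi$ on $\Omega$.

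Consequently, there is a subgradient $\xi$ of $v\mapsto\|v^+\|$ at $C(x^*)$ such that $-\nabla f(x^*)-KC'(x^*)^T\xi$ is normal to $\Omega$ at $x^*$. Such a subgradient satisfies $\xi\ge0$ and $\langle\xi,C(x^*)\rangle=h(x^*)=0$. Hence $\mu=K\xi$ is a KKT multiplier.

The last assertion of the theorem is immediate. $\square$

Assumption R concerns the generated sequence. The following corollary derives it from properties of the problem.

**Corollary 8.3.** *Suppose that restoration is performed by Algorithm 3.1.*

*(a) If restoration never fails and Condition E holds at every feasible limit point of $\{x^k\}$, then Assumption R holds and $\|y^k-x^k\|\to0$.*

*(b) If $F\ne\emptyset$ and Condition E holds at every point of $F$, there is $\tau_0>0$ such that restoration succeeds whenever $h(x^k)\le\tau_0$. So, if $h(x^0)\le\tau\le\tau_0$, the algorithm never stops, and Theorem 8.2 applies to every limit point of $\{x^k\}$.*

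*(c) If $F\neq\emptyset$, $\Omega$ is semialgebraic and $C$ is real analytic near $\Omega$, the hypothesis of (b) holds for all sufficiently large $q$.*

*Proof.* (a) Define

$$\omega_0(t)=\sup\{\|y^k-x^k\|\mid h(x^k)\le t\},$$

with $\sup\emptyset=0$. This function is bounded and nondecreasing.

Suppose that it is not $o(t^{1/q})$. Then there are $c>0$ and a subsequence such that $0<h(x^k)\to0$ and $\|y^k-x^k\|\ge c\,h(x^k)^{1/q}$. We may assume that this subsequence converges, and its limit is feasible. By Condition E and Lemma 3.2, eventually

$$\|y^k-x^k\|\le\operatorname{dist}(x^k,F)=o(h(x^k)^{1/q}),$$

a contradiction. So Assumption R holds with $\omega=G\omega_0$. By Theorem 7.2, $\|y^k-x^k\|\le\omega_0(h(x^k))\to0$.

(b) If the inequality in Lemma 3.2 failed along a sequence of points of $\Omega$ with $0<h\to0$, Condition E would fail at a limit point of that sequence. This gives $\tau_0$. The rest follows from (a).

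(c) The functions $h$ and $\operatorname{dist}(\cdot,F)$ are continuous and subanalytic on the compact set $\Omega$, and have the same zeros. Łojasiewicz's inequality [6, Theorem 6.4] therefore gives $K,\nu>0$ such that $\operatorname{dist}(x,F)\le Kh(x)^\nu$ on $\Omega$. Take $q>1/\nu$. $\square$

If $x^0$ is feasible, $\tau_0$ need not be known in (b). One can restart from $x^0$ with $\tau$ halved after each failure, and only finitely many restarts occur.

## 9 The exponent $1/q$ cannot be improved

For $q=2$, the symbol $o$ in Assumption R and Condition E cannot be replaced by $O$. Indeed, the problem of minimizing $x$ subject to $x^2\le0$, $x\in[-1,1]$, has no KKT point. In this section we show that the obstruction is also computational, for every $q$, and that it persists when multipliers exist.

Let $\mathcal P(q,\nu,K)$ be the class of problems (1), with any $n$ and $m$, that satisfy (i)–(iii) and the following requirements:

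- a feasible starting point is given, and $\operatorname{diam}\Omega\le K$;
- inequalities (2) and (3) hold with $G=L=K$;
- $\operatorname{dist}(x,F)\le Kh(x)^\nu$ for all $x\in\Omega$.

The set $\Omega$ is known to the algorithm. One *evaluation* returns $f$, $\nabla f$, and $C$ with its derivatives up to order $q-1$, at one point.

We call $(x,\delta)\in\Omega\times(0,1]$ an *$\varepsilon$-stationary pair* if

$$\operatorname{dist}(x,F)\le\varepsilon\delta\quad\text{and}\quad f(u)\ge f(x)-\varepsilon\delta\ \text{ for all }u\in F\text{ with }\|u-x\|\le\delta. \tag{16}$$

This notion depends on $F$ but not on its description. The algorithm is free to choose $\delta$.

**Theorem 9.1.** *Let $1/q<\nu\le1$, $\alpha=\min\{2,q\nu\}$ and $0<\varepsilon\le1/2$. With parameters depending only on $q,\nu,K$, Algorithm 5.1 finds an $\varepsilon$-stationary pair for every problem in $\mathcal P(q,\nu,K)$ after*

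$$O\big(\varepsilon^{-\alpha/(\alpha-1)}\log(1/\varepsilon)\big)$$

*evaluations. The implied constant depends only on $q,\nu,K$.*

*Proof.* Use Algorithm 3.1, take $z=u$ in Algorithm 4.1, and set

$$r=\tfrac14,\quad M=0,\quad\delta_{min}=1,\quad\eta_k=(k+1)^{-2},\quad\tau=(8K^{q+1})^{-1/(q\nu-1)},\quad c_j^{ini}=t_j^\nu.$$

Below, $K_1$ and $K_2$ depend only on $q,\nu,K$.

The choice of $\tau$ makes Lemma 3.2 applicable at every infeasible iterate. So Assumption R holds with $\omega(t)=K^2t^\nu$. It follows that $\bar P(t)=O(t^\nu)$, and that $\bar\sigma(\delta)=O(\delta^\alpha)$ for $\delta\le1$.

Among the first $N$ iterations, select one with the smallest $\mathbf{Pred}_k$. By (12), $\mathbf{Pred}_k\le K_1/N$. Since $\kappa_k\ge h(x^k)^\nu/2$,

$$\operatorname{dist}(y^k,F)\le2K\,\mathbf{Pred}_k.$$

Let $\delta\le\bar\delta/(20K)$, and let $u\in F$ satisfy $\|u-y^k\|\le\delta$. By (2), Lemma 4.2(b) and (13),

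$$f(y^k)-f(u)\le\chi(y^k,2K\delta)+K\delta^2\le2\,\mathbf{Pred}_k+K_2\delta^\alpha.$$

Therefore $(y^k,\delta)$ satisfies (16) for

$$\delta=\min\Big\{\frac{\bar\delta}{20K},\ \Big(\frac{\varepsilon}{2K_2}\Big)^{1/(\alpha-1)}\Big\},\qquad N=\Big\lceil\frac{4KK_1}{\varepsilon\delta}\Big\rceil.$$

Finally, by (10), a rejected radius $\delta_{k,i}\le\bar\delta$ satisfies $(k+1)^{-2}<\bar\sigma(\delta_{k,i})$. Hence iteration $k$ uses $O(\log(k+2))$ evaluations. $\square$

Recall that *Abadie's constraint qualification* holds at $x\in F$ if

$$T_F(x)=\{d\in T_\Omega(x)\mid C_j'(x)d\le0\text{ whenever }C_j(x)=0\}.$$

**Theorem 9.2.** *For every integer $q\ge2$ there is a constant $K_q$ with the following property. Let $n\ge4$, and consider any deterministic or randomized algorithm that uses at most $N$ evaluations. There is a problem in $\mathcal P(q,1/q,K_q)$, with $n$ variables, on which the algorithm returns a $0.01$-stationary pair with probability at most*

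$$(N+1)\,e^{-3(n-2)/8}.$$

*This problem has a linear objective and $m=2$, and it satisfies Abadie's constraint qualification at every feasible point.*

*Proof.* *Construction.* Write $x=(a,b,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and set

$$\Omega=\{x\mid 0\le a\le1,\ \|w\|\le b\le1\},\qquad f(x)=-a,\qquad x^0=0.$$

Fix a nondecreasing $C^\infty$ function $g$ such that $g(t)=t-0.01$ for $t\le1/25$, and $g$ equals a constant $\gamma$ for $t\ge1/16$. Define

$$\Psi(t,w)=t^q\,[\gamma-g(\|w\|^2/t^2)]\ \text{ for }t>0,\qquad\Psi(t,w)=0\ \text{ for }t\le0.$$

For a vector $v\in\mathbb R^{n-2}$ with $\|v\|=1/2$, the constraints are

$$C_1(x)=b-a^2,\qquad C_2(x)=\gamma a^{2q}-\Psi(a^2,w-a^2v).$$

For $a\neq0$ we have $C_2(x)=a^{2q}g(\|w/a^2-v\|^2)$. Thus

$$F=\{x\mid0\le a\le1,\ \ \|w\|\le b\le a^2,\ \ \|w-a^2v\|\le a^2/10\}. \tag{17}$$

*Smoothness.* The function $\Psi$ vanishes where $\|w\|\ge t/4$. It is $C^\infty$ away from the origin and positively homogeneous of degree $q$. So it is of class $C^{q-1}$, its derivatives of order at most $q-1$ vanish at the origin, and its derivative of order $q$ is bounded away from that point.

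On a ball of fixed radius, the bounds on these derivatives do not depend on $n$. Indeed, $\Psi$ depends on $w$ only through $\|w\|$, and a derivative of order at most $q$, applied to given directions, involves a subspace of the $w$-space of dimension at most $q+1$. By the chain rule, (iii) and (3) hold with constants depending only on $q$.

*Error bound.* Given $x\in\Omega$, let $w'$ be the projection of $w$ on the ball of center $a^2v$ and radius $a^2/10$, and put $e=\|w-w'\|$. Let $b'$ be the projection of $b$ on $[\|w'\|,a^2]$. Then $(a,b',w')\in F$. Since $\|w\|\le b$, we have $|b-b'|\le e+C_1^+(x)$. Therefore

$$\operatorname{dist}(x,F)\le2e+C_1^+(x).$$

If $a=0$, then $e\le b=C_1^+(x)$. If $a>0$, put $\zeta=\|w/a^2-v\|$. There are three cases.

- If $\zeta\le1/10$, then $e=0$.
- If $1/10<\zeta\le1/5$, then $e=a^2(\zeta-0.1)$ and $C_2(x)=a^{2q}(\zeta^2-0.01)\ge e^q/5$.
- If $\zeta>1/5$, then $C_2(x)\ge0.03\,a^{2q}$ and $e\le b+a^2/2\le C_1^+(x)+3a^2/2$.

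As $C_1^+(x)\le1$, in all cases $\operatorname{dist}(x,F)$ is bounded by a constant times $h(x)^{1/q}$. So the problem belongs to $\mathcal P(q,1/q,K_q)$ for some $K_q$ independent of $n$ and $v$.

*Constraint qualification.* The curve $\Gamma(t)=(t,\,3t^2/4,\,t^2v)$, $t\in[0,1]$, is feasible. At the origin, the linearized constraint $d_b\le0$ and the inequality $\|d_w\|\le d_b$ force $d_b=0$ and $d_w=0$. So the linearized cone is the ray generated by $\Gamma'(0)$, and Abadie's condition holds.

At a feasible point $x$ with $a>0$, the direction $d=\Gamma(a)-x$ satisfies $x+d\in\Omega$ and $C_j'(x)d<0$ for each active constraint. This is Robinson's condition, which implies Abadie's.

*Location of the stationary pairs.* Let $(x,\delta)$ satisfy (16) with $\varepsilon=0.01$, and let $\bar x=(\bar a,\bar b,\bar w)\in F$ satisfy $\|x-\bar x\|\le\varepsilon\delta$. By (17), $\bar x$ lies on a feasible curve $t\mapsto(t,\,t^2b_0,\,t^2w_0)$, $t\in[0,1]$, with $\|w_0\|\le b_0\le1$. This curve has speed at most $3$.

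If $\bar a+3\varepsilon\delta\le1$, the point $u$ of the curve with $t=\bar a+3\varepsilon\delta$ satisfies $\|u-x\|\le10\varepsilon\delta\le\delta$ and $f(u)\le f(x)-2\varepsilon\delta$. This contradicts (16). Hence $\bar a>0.97$, $a>0.96$ and

$$\|w-a^2v\|\le\|w-\bar w\|+\|\bar w-\bar a^2v\|+\tfrac12|\bar a^2-a^2|\le0.12<a^2/4.$$

So $x$ belongs to the set

$$H_v=\{x\mid a\ne0,\ \ \|w/a^2-v\|\le1/4\}.$$

*Counting evaluations.* At every point outside $H_v$, including those with $a=0$, the oracle gives the same answer as for the function $C_2=\gamma a^{2q}$, which does not depend on $v$.

Choose $v$ uniformly on the sphere of radius $1/2$. If a fixed point $x$ belongs to $H_v$, then $w\neq0$ and the angle between $v$ and $w$ is at most $30^\circ$. For a uniform unit vector in $\mathbb R^d$ and $0\le t<1$, the probability that its inner product with a fixed unit vector is at least $t$ is at most $e^{-dt^2/2}$ [5, Lemma 2.2]. Hence $x\in H_v$ with probability at most $e^{-3(n-2)/8}$.

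Fix the random choices of the algorithm, and run it with the answers for $C_2=\gamma a^{2q}$, allowing at most $N$ evaluations. The queries and the output form at most $N+1$ points that do not depend on $v$. If none of them lies in $H_v$, the run on the true problem is identical, and its output is not a $0.01$-stationary pair. The probability of success is therefore at most $(N+1)e^{-3(n-2)/8}$. Averaging over the random choices of the algorithm, we find a vector $v$ with the stated property. $\square$

## 10 Conclusions

With first-order models, Algorithm 5.1 improves Theorem 9.6 of [13] in three respects. The admissible cost of restoration grows from $O(h)$ to $o(h^{1/2})$. The conclusion applies to every limit point of the restored iterates. Finally, approximate stationarity is replaced by exact optimality for the linearized problem, which gives the KKT conditions in the cases of Theorem 8.2(c). The example in the Introduction shows that this last improvement is impossible without changing the algorithm. Theorem 9.2 shows that the threshold exponent is a property of the problem class, and does not come from our method.

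The results have limits. Restoration may fail far from the feasible set, and nothing is asserted when Assumption R does not hold. We do not claim that Condition E follows from the constraint qualifications studied in [2]. For $q>2$, the evaluation counts ignore the cost of solving nonconvex subproblems. It remains to determine whether the exponent $\alpha/(\alpha-1)$ of Theorem 9.1 is optimal for $\nu<1$, and to study the local convergence and numerical behavior of particular implementations.

## References

[1] R. Andreani, G. Haeser, R. W. Prado and L. D. Secchin, *Primal-dual global convergence of an augmented Lagrangian method under the error bound condition*, preprint, 2025.

[2] R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva, *Strict constraint qualifications and sequential optimality conditions for constrained optimization*, Mathematics of Operations Research, Vol. 43, pp. 693-717, 2018.

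[3] R. Andreani, J. M. Martínez and B. F. Svaiter, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM Journal on Optimization, Vol. 20, pp. 3533-3554, 2010.

[4] R. Andreani, A. Ramos and L. D. Secchin, *Improving the global convergence of Inexact Restoration methods for constrained optimization problems*, SIAM Journal on Optimization, Vol. 34, 2024.

[5] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, MSRI Publications, Vol. 31, Cambridge University Press, pp. 1-58, 1997.

[6] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publications Mathématiques de l'IHÉS, Vol. 67, pp. 5-42, 1988.

[7] L. F. Bueno, G. Haeser and J. M. Martínez, *A flexible inexact-restoration method for constrained optimization*, Journal of Optimization Theory and Applications, Vol. 165, pp. 188-208, 2015.

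[8] L. F. Bueno and J. M. Martínez, *On the complexity of an inexact restoration method for constrained optimization*, SIAM Journal on Optimization, Vol. 30, pp. 80-101, 2020.

[9] C. Cartis, N. I. M. Gould and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

[10] A. Fischer and A. Friedlander, *A new line search inexact restoration approach for nonlinear programming*, Computational Optimization and Applications, Vol. 46, pp. 333-346, 2010.

[11] R. Fletcher, *Practical Methods of Optimization*, second edition, Wiley, Chichester, 1987.

[12] C. Kanzow and J. Krüger, *Convergence of the safeguarded augmented Lagrangian method under the Polyak-Lojasiewicz constraint qualification for constrained composite optimization*, arXiv:2606.25567, 2026.

[13] J. M. Martínez, *A semifeasible trust-region model algorithm for minimization with inequality constraints*, manuscript, IMECC-UNICAMP, Campinas, September 1997.

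[14] J. M. Martínez, *Two-phase model algorithm with global convergence for nonlinear programming*, Journal of Optimization Theory and Applications, Vol. 96, pp. 397-436, 1998.

[15] J. M. Martínez and E. A. Pilotta, *Inexact-restoration algorithm for constrained optimization*, Journal of Optimization Theory and Applications, Vol. 104, pp. 135-163, 2000.

[16] J. M. Martínez and B. F. Svaiter, *A practical optimality condition without constraint qualifications for nonlinear programming*, Journal of Optimization Theory and Applications, Vol. 118, pp. 117-133, 2003.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, SIAM Journal on Optimization, Vol. 35, 2025.

[19] X. Q. Yang and Z. Q. Meng, *Lagrange multipliers and calmness conditions of order p*, Mathematics of Operations Research, Vol. 32, pp. 95-101, 2007.
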